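\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Memoryless Feedback Attains the Convex Bound on the Reachable Set of Hybrid Systems with Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback law for an uncertain system must work without being told the value of the uncertain parameter. This requirement makes synthesis nonconvex, and the natural linear program over occupation measures ignores it. This paper proves that the linear program is nevertheless exact. We consider polynomial hybrid systems with bounded inputs, transversal guards, and parameters that are redrawn at every reset. One polynomial function of time and state per mode succeeds wherever a controller that knows the parameter succeeds, up to arbitrarily small tolerances in the constraints, in probability, and in volume. It suffices that the system have two independent inputs, or be mechanical with one working actuator. The largest backwards reachable set attainable by such laws is therefore the limit of a hierarchy of semidefinite programs. The proof rests on a general theorem: by storing information in two measured coordinates of the plant, memoryless output feedback can reproduce any assignment of inputs to distinguishable initial states. Examples show that one coordinate is not enough and that the tolerance in probability cannot be removed.
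\end{abstract}

\section{Introduction}
The controller of a robot is designed before its payload, the friction underfoot, or the gain of its motors is known. The designer would like to know the largest set of configurations from which some feedback law safely reaches a goal despite this uncertainty. The difficulty is that the same law must serve every value of the unknown parameter. This is a constraint on information, and such constraints usually destroy convexity.

When the model is known, backwards reachable sets solve linear programs over occupation measures \cite{Vinter,HK}, and polynomial feedback laws can be extracted from their relaxations \cite{MVTT,SVBT}. Mohan, Shia and Vasudevan \cite{MSV} brought parametric uncertainty into this framework, for hybrid systems whose parameters are redrawn at each reset. Holmes et al.\ \cite{HKMV} treated confidence levels below one. Both papers concern systems without inputs, and \cite{MSV} closes by proposing to incorporate control laws. It is easy to add an input to their program, but the input may then depend on the parameter. The result appears to be only an upper bound on what a real controller can do.

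Methods that respect the information constraint are nonconvex. They alternate between a controller and a certificate, without a guarantee of reaching the largest set \cite{Yin}, or optimize an averaged cost over a shared feedback \cite{Bettiol}. For linear gains, versions of simultaneous stabilization and static output feedback are NP-hard \cite{BT}, and there are structural obstructions to convexifying them \cite{LMI}.

This paper shows that there is no gap once the feedback may be an arbitrary polynomial in time and state (Thm.~\ref{thm:main}). We assume neither controllability, nor identifiability, nor a matching condition, nor a known sign of the input gain. The reason is a general fact about smooth systems (Thm.~\ref{thm:memory}). If two measured coordinates can be moved by the input, then static output feedback can approximate, in probability, every behavior that observability permits. In particular, for observable systems it attains the full-information value of optimal control problems (Thm.~\ref{thm:cost}).

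The closest earlier results concern stabilization. Ho-Mock-Qai and Dayawansa \cite{HD} stabilize finite and countable families of systems by one nonlinear feedback, and Coron \cite{Coron} uses time-varying output feedback for local stabilization. For a known, fully observed system, feedback can implement large classes of diffeomorphisms \cite{AC,Rag}. To our knowledge, none of these results gives the approximation of arbitrary trajectories for a continuum of unknown plants under the original input bounds. Our proof borrows signalling through the plant from Witsenhausen \cite{Wits}, sliding modes from \cite{Utkin}, short identifying inputs from Sussmann \cite{Suss}, and the concentration of mass into small non-crossing pieces from work on the continuity equation \cite{DMR}. The new step is to concentrate, label and transport the mass when the dynamics are unknown.

The paper proceeds as follows. Section~\ref{sec:prelim} describes the systems and the problem. Section~\ref{sec:prob} states the linear programs and proves their exactness. Section~\ref{sec:impl} gives the semidefinite hierarchy, Section~\ref{sec:ext} two extensions, and Section~\ref{sec:ex} examples that delimit the results. Section~\ref{sec:conc} concludes. Theorem~\ref{thm:memory} is proved in the appendix.

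\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\T=[0,T]$, and $K^\eps$ for the closed $\eps$-neighborhood of a set $K$. The finite nonnegative measures on $K$ form $\mathcal M_+(K)$, and $\ip{\mu,v}=\int v\,d\mu$. Lebesgue measure, summed over modes where appropriate, is $\lambda$. The set $U\subset\R^m$ is compact and convex with nonempty interior. An \emph{input} is a measurable function of time with values in $U$. A \emph{feedback} is a Borel map $\kappa(t,y)$ into $U$ that is locally Lipschitz in $y$, uniformly in $t$.

\subsection{Controlled Quasi-Uncertain Hybrid Systems}
The following definition adapts that of \cite{MSV} to systems with inputs.

\begin{defn}
A \emph{controlled quasi-uncertain hybrid system} has a finite set of modes and a set of directed edges between them. Mode $j$ has a compact domain $D_j\subset\R^{n_j}$, a compact target $X_{(T,j)}\subset D_j$, a probability measure $\mu_{\theta_j}$ with compact support $\Theta_j$, and polynomial dynamics
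\[
\dot x=f_j(x,\theta)+g_j(x,\theta)u,\qquad u\in U .
\]
An edge $e=(j,k)$ has a polynomial $c_e$ that is nonnegative on $D_j$, a guard $G_e=D_j\cap\{c_e=0\}$, and a polynomial reset map $R_e$ with $R_e(G_e)\subset D_k$.
\end{defn}

Whenever an execution enters mode $j$, including at time zero, $\theta$ is drawn from $\mu_{\theta_j}$ independently of the past. The state flows with this $\theta$ until $c_e(x)=0$ for an edge $e$ leaving $j$, and is then reset by $R_e$. We call each such stretch an \emph{arc}.

\begin{assum}\label{as:guard}
In each mode the guards, the target, and the union of the incoming reset images $R_e(G_e)$ are pairwise disjoint. For $e=(j,k)$ we have $\nabla c_e\cdot(f_j+g_ju)<0$ on $G_e\times\Theta_j\times U$.
\end{assum}

\begin{assum}\label{as:act}
At each $(x,\theta)\in D_j\times\Theta_j$, either (i) $g_j(x,\theta)$ has rank at least two, or (ii) the dynamics contain an equation $\dot x_a=x_b$ and row $b$ of $g_j(x,\theta)$ is nonzero.
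\end{assum}

Assumption~\ref{as:guard} is vacuous when there are no resets. For a mechanical system, whose state consists of positions and their velocities, (ii) says only that $g_j\ne0$.

\begin{exmp}
The pendulum model $\dot x_1=x_2$, $\dot x_2=\theta_1(x_1-x_1^3/6)-\theta_2x_2+\theta_3u$ with $1\le|\theta_3|\le2$ satisfies Assumption~\ref{as:act}, however weak the motor and although its polarity is unknown.
\end{exmp}

Let $H_j$ be the set where $c_e\ge0$ for all edges leaving $j$. Put $N_j=H_j\cap D_j^{\eps_0}$ and $\hat G_e=N_j\cap\{c_e=0\}$. By compactness we may fix $\eps_0\in(0,1)$ so small that:
\begin{itemize}
\item the sets $\hat G_e$ of a mode are disjoint, and the transversality inequality holds on them;
\item all guard functions of the next mode are positive on $R_e(\hat G_e)$;
\item $\hat G_e$ and $R_e(\hat G_e)$ are farther than $\eps_0$ from the targets;
\item Assumption~\ref{as:act}, when it is made, holds on $N_j\times\Theta_j$.
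\end{itemize}
Speeds are bounded on $N_j$, so there is a bound $n_*$ on the number of resets in an execution that remains in these sets.

\subsection{Problem Description}
We compare two controllers. The first is told each parameter when it is drawn. Call $(j,t,x,\theta)$ \emph{winning} if some input keeps the arc starting there in $D_j$ until either it lies in $X_{(T,j)}$ at time $T$, or it reaches a point $x'\in G_{(j,k)}$ at a time $t'\le T$ such that $(k,t',R_{(j,k)}(x'),\theta')$ is winning for every $\theta'\in\Theta_k$. The recursion has depth at most $n_*$. The \emph{informed backwards reachable set} $X_0$ is the disjoint union of the sets
\[
X_{(0,j)}=\{x\in D_j\mid (j,0,x,\theta)\text{ is winning for all }\theta\in\Theta_j\}.
\]

The second controller sees neither the parameter nor the past. A \emph{blind law} $\kappa$ is a family of polynomial maps $\kappa_j(t,x)$ that send $\T\times D_j^{1}$ into $U$. For $\eps\in(0,\eps_0)$, an execution \emph{$\eps$-succeeds} if it remains in the sets $D_j^\eps$ and lies in $X_{(T,j)}^\eps$ at time $T$. Define
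\[
X_\eps(\kappa)=\{(j,x)\mid x\in D_j,\ \text{the execution from $(j,x)$ under $\kappa$ $\eps$-succeeds with probability}\ge1-\eps\}.
\]
The problem is to determine how large $X_\eps(\kappa)$ can be made as $\eps\to0$.

\section{Problem Formulation}\label{sec:prob}
This section shows that a linear program solves the problem. For a function $v_j(t,x,\theta)$, write
\[
\mathcal L_jv_j=\partial_tv_j+\nabla_xv_j\cdot(f_j+g_ju),\qquad \bar v_j(t,x)=\int v_j(t,x,\theta)\,d\mu_{\theta_j}.
\]
The adjoint of $\mathcal L_j$ is $\mathcal L_j'$, and $R_{e*}$ is the pushforward by $(t,x,\theta)\mapsto(t,R_e(x))$.

\subsection{The primal}
Adding an input to the occupation measures of \cite{MSV} gives
\begin{align*}
\sup\quad&\sum_j\ip{\mu_{0_j},1}\tag{$P$}\\
\text{s.t.}\quad&\Big(\delta_0\otimes\mu_{0_j}+\sum_{e=(i,j)}R_{e*}\mu_{G_e}\Big)\otimes\mu_{\theta_j}+\mathcal L_j'\mu_j
=\delta_T\otimes\mu_{T_j}+\sum_{e=(j,k)}\mu_{G_e},\qquad \mu_{0_j}\le\lambda,
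\end{align*}
for all $j$. Here $\mu_{0_j}\in\mathcal M_+(D_j)$, $\mu_j\in\mathcal M_+(\T\times D_j\times\Theta_j\times U)$, $\mu_{T_j}\in\mathcal M_+(X_{(T,j)}\times\Theta_j)$, and $\mu_{G_{(j,k)}}\in\mathcal M_+(\T\times G_{(j,k)}\times\Theta_j)$. Nothing in $(P)$ prevents $u$ from depending on $\theta$.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:guard} and~\ref{as:act}:
\begin{enumerate}
\item[(a)] the optimal value of $(P)$ is $\lambda(X_0)$;
\item[(b)] for every $\eps\in(0,\eps_0)$ there is a blind law $\kappa$ with $\lambda(X_0\setminus X_\eps(\kappa))\le\eps$;
\item[(c)] $\sup_\kappa\lambda(X_\eps(\kappa)\setminus X_0)\to0$ as $\eps\to0$.
\end{enumerate}
Consequently $\lim_{\eps\to0}\sup_\kappa\lambda(X_\eps(\kappa))$ equals the optimal value of $(P)$.
\end{thm}

The substance of the theorem is part (b). All three parts use one value function, of the kind familiar from Hamilton--Jacobi reachability \cite{ML}.

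For $\eps\in[0,\eps_0)$ let $\psi_\eps(d)=\min\{1,(\eps_0-d)_+/(\eps_0-\eps)\}$. Given $(t,x,\theta)\in\T\times N_j\times\Theta_j$ and an input $u$, follow the arc to the first time $t'$ at which $t'=T$, or $c_{(j,k)}=0$ for some edge, or $\dist(x(t'),D_j)=\eps_0$. In these three cases let $\Psi$ be, respectively,
\[
\psi_\eps\big(\dist(x(T),X_{(T,j)})\big),\qquad \bar V^\eps_k\big(t',R_{(j,k)}(x(t'))\big),\qquad 0 .
\]
Define the score and the value by
\begin{equation}\label{eq:V}
\Phi^\eps_j(t,x,\theta,u)=\min\Big\{\Psi,\ \min_{t\le r\le t'}\psi_\eps\big(\dist(x(r),D_j)\big)\Big\},\qquad V_j^\eps=\max_u\Phi_j^\eps,
\end{equation}
with $V_j^\eps=0$ on $H_j\setminus N_j$. We omit the superscript when $\eps=0$.

\begin{lem}\label{lem:V}
Equation~\eqref{eq:V} defines continuous functions $V_j^\eps$, and $\Phi_j^\eps$ is continuous when inputs carry the weak-$*$ topology. Moreover:
\begin{enumerate}
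\item[(i)] $V\le V^\eps\le V/(1-\eps/\eps_0)$.
\item[(ii)] $V=1$ exactly at the winning points, and $X_{(0,j)}=\{\bar V_j(0,\cdot)=1\}$.
\item[(iii)] $V_j^\eps$ is nonincreasing along arcs in $D_j^\eps$. It equals $\bar V^\eps_k(t,R_e(x))$ on $\hat G_e\cap D_j^\eps$, where $e=(j,k)$, and equals $1$ at time $T$ on $H_j\cap X^\eps_{(T,j)}$.
\item[(iv)] $V_j\ge\Phi_j(t,x,\theta,u)$ all along the arc generated by $u$, and $V_j\le\bar V_k(t,R_e(x))$ on $\hat G_e$. If $V_j>1-\beta$ with $\beta\le1$, then $x$ is within $\beta\eps_0$ of $D_j$, and also of $X_{(T,j)}$ when $t=T$.
\end{enumerate}
\end{lem}
\begin{proof}
Iterate \eqref{eq:V} starting from zero. Suppose the current iterate is continuous and vanishes at time $T$ on the sets $R_e(\hat G_e)$. Where two of the three cases overlap, both give score zero.

The inputs form a compact metrizable space, and arcs depend continuously on $(t,x,\theta,u)$ because the dynamics are affine in $u$. If the third case does not occur, transversality makes $t'$ continuous at that point, and so the score is continuous there. If it does occur, nearby arcs survive until nearly $t'$, so their scores are near zero. The next iterate is therefore continuous. It vanishes at time $T$ on $R_e(\hat G_e)$ by the choice of $\eps_0$. The iteration is stationary after $n_*+1$ steps.

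Claim (i) follows by induction from the same inequalities for $\psi_\eps$. A continuous function bounded by $1$ has $\mu_{\theta_k}$-mean $1$ exactly when it equals $1$ on $\Theta_k$, which gives (ii) by induction. The monotonicity in (iii) follows by concatenating inputs, and the first inequality in (iv) by restricting them. The remaining claims are read off from \eqref{eq:V}.
\end{proof}

\subsection{The dual}
The dual of $(P)$, over continuous $w_j$ and continuously differentiable $v_j$, is
\begin{align*}
\inf\quad&\sum_j\int_{D_j}w_j\,d\lambda\tag{$D$}\\
\text{s.t.}\quad& w_j\ge0,\quad w_j-\bar v_j(0,\cdot)-1\ge0&&\text{on }D_j,\\
&v_j(T,\cdot)\ge0&&\text{on }X_{(T,j)}\times\Theta_j,\\
&-\mathcal L_jv_j\ge0&&\text{on }\T\times D_j\times\Theta_j\times U,\\
&v_j(t,x,\theta)-\bar v_k(t,R_e(x))\ge0&&\text{on }\T\times G_e\times\Theta_j,\ e=(j,k).
\end{align*}

\begin{lem}\label{lem:dual}
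Both $(P)$ and $(D)$ have value $\lambda(X_0)$. Every feasible point of $(D)$ has $w\ge1$ on $X_0$. The infimum is approached by polynomials that satisfy all constraints strictly.
\end{lem}
\begin{proof}
By the measurable maximum theorem, an input maximizing $\Phi_j$ can be chosen as a Borel function of the point at which an arc begins. From $X_0$ these inputs succeed for all draws. For any $\mu_0$ on $X_0$, their expected occupation, terminal and guard-hitting measures are finite and satisfy the equation in $(P)$, by the fundamental theorem of calculus. So the value of $(P)$ is at least $\lambda(X_0)$.

Testing that equation against a feasible $v$ gives $\sum_j\ip{\mu_{0_j},\bar v_j(0,\cdot)}\ge0$. This yields weak duality. Applied to Dirac measures on $X_0$, it also yields $w\ge1$ there. It remains to construct the polynomials.

Fix $\eps\in(0,\eps_0)$ and let $\omega$ be a modulus of continuity of $V^\eps$. Let $O_j$ be the open set where $0<t<T$, $\dist(x,D_j)<\eps$, and all $c_e>0$. By Lemma~\ref{lem:V}(iii), $\mathcal L_jV_j^\eps\le0$ on $O_j$ in the sense of distributions, for each fixed $(\theta,u)$. Let $W$ be the mollification of $V_j^\eps$ in $(t,x)$ at scale $\iota$. Wherever the mollifying ball lies in $O_j$,
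\[
|\nabla_{(t,x)}W|\le C\omega(\iota)/\iota,\qquad \mathcal L_jW\le C\omega(\iota).
\]
The second bound is Friedrichs' commutator estimate: subtract from $V_j^\eps$ its value at the center of the ball, and note that the vector field varies by $O(\iota)$ over the ball.

Choose a smooth vector field $\xi(t,x)$ with time component $T-2t$ along which each $c_e$ has positive derivative on $G_e$. For a large constant $K$ and small $\iota$, the ball of radius $\iota$ about $(t,x)+K\iota\xi$ lies in $O_j$ for all $(t,x)$ near $\T\times D_j$. Let $\tilde v_j$ be $W$ evaluated at this shifted point. The shift changes the vector field by $O(\iota)$, so $\mathcal L_j\tilde v_j\le C'\omega(\iota)$, while $\tilde v_j\to V_j^\eps$ uniformly. Approximating $\tilde v_j$ and its $(t,x)$-gradient uniformly, we may take it to be polynomial. Thus $\tilde v-1$ satisfies the last three constraints up to an arbitrarily small error.

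By Assumption~\ref{as:guard} there are polynomials $q_j(x)$ that exceed $1$ on the guards of mode $j$ and are negative on its incoming reset images. For large $K'$, the functions $p_j=q_j+K'(1+T-t)$ satisfy the last three constraints strictly. Given $\zeta,L>0$, so does $v=L(\tilde v-1+\zeta p)$ once the error is small enough. Take for $w_j$ a polynomial slightly above $(1+\bar v_j(0,\cdot))_+$. Letting $\zeta\to0$ and $\eps\to0$, the cost tends to
\[
\sum_j\int_{D_j}\big(1+L(\bar V_j(0,x)-1)\big)_+\,d\lambda .
\]
By Lemma~\ref{lem:V}(ii), this decreases to $\lambda(X_0)$ as $L\to\infty$.
\end{proof}

\subsection{Attaining the bound without the parameter}\label{ssec:attain}
The key result is best stated for a general $C^\infty$ system with an output,
\begin{equation}\label{eq:sys}
\dot s=f(s)+g(s)u,\qquad y=h(s),\qquad s\in\R^n,\ y\in\R^q,\ u\in U.
\end{equation}
Let $\mathcal O$ consist of the components of $h$ and their iterated Lie derivatives along the fields $f+gu$, $u\in\operatorname{int}U$. Two states are \emph{equivalent} if every function in $\mathcal O$ agrees on them. For analytic systems, equivalent states give the same output under every input. Indeed, Taylor expansion in time shows that constant inputs preserve equivalence, and general inputs are limits of piecewise constant ones. No controller can treat such states differently.

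\begin{defn}\label{def:reg}
A \emph{register} is a smooth map $r:\R^q\to\R^2$ such that $\rho=r(h(s))$ obeys
\[
\dot\rho=J\rho+E\big(a(s)+B(s)u\big),
\]
where either $J=0$, $E=I_2$ (\emph{first order}), or $J=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $E=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$ (\emph{second order}). It is \emph{active} at $s$ if $B(s)$ has full row rank. The open set of states at which some register is active is $\Omega$.
\end{defn}

\begin{thm}\label{thm:memory}
Let $\nu$ be a probability measure on a Borel set $S\subset\R^n$. Assign to each $s\in S$ an input $u_s$, by a Borel map into $L^1(\T;U)$ that gives equivalent states the same input. Suppose that the trajectory $s^*(\cdot)$ from $s$ under $u_s$ exists and lies in $\Omega$ on $\T$. Then for every $\eps>0$ there is a feedback $\kappa(t,y)$ whose closed-loop trajectories satisfy
\[
\sup_{t\in\T}|s(t)-s^*(t)|+\int_0^T|\kappa(t,y(t))-u_s(t)|\,dt<\eps
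\]
for a set of initial states of $\nu$-measure greater than $1-\eps$.
\end{thm}

We apply this in each mode with $s=(x,\theta)$, $\dot\theta=0$ and $h(s)=x$. Assumption~\ref{as:act} says that a pair of coordinates of $x$ is an active register, so $N_j\times\Theta_j\subset\Omega$.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Part (a) is contained in Lemma~\ref{lem:dual}.

For (c), evaluate $V^\eps$ along an execution, replacing it by zero once the state leaves the sets $D_j^\eps$. By Lemma~\ref{lem:V}(iii), this quantity does not increase along arcs, does not increase in conditional mean at resets, and ends at $1$ on $\eps$-success. Hence $\bar V^\eps(0,\cdot)\ge1-\eps$ on $X_\eps(\kappa)$, and
\[
X_\eps(\kappa)\subset\{\bar V(0,\cdot)\ge(1-\eps)(1-\eps/\eps_0)\}.
\]
These sets do not depend on $\kappa$ and decrease to $X_0$.

For (b), we may assume $\lambda(X_0)>0$. Draw the initial state uniformly from $X_0$, so that $V=1$ initially. Divide $\T$ into periods of a small length $\tau$. We construct feedbacks $\kappa_j$ one period at a time. Let $V_{[i]}$ be the value of $V$ along the execution at time $i\tau$, or zero if the execution has left the sets $N_j$. Put $\beta=\eps/(2\eps_0)$, and stop the execution and freeze $V_{[i]}$ as soon as $V_{[i]}\le1-\beta$.

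Let $K$ bound the rates $|\dot c_e|$ on the sets $N_j$. For a running execution, call a period \emph{critical} if some $c_e\le K\tau$ at its start. By transversality, $c_e$ then decreases at a fixed positive rate until the arc ends, whatever the input. So the number of critical periods is bounded by a constant $n'$ independent of $\tau$. A critical period contains at most one reset, and by Lemma~\ref{lem:V}(iv) the reset does not decrease $V$ in conditional mean. The expected loss of $V$ in such a period is therefore at most $2\omega(C\tau)$, where $\omega$ is a modulus of continuity of $V$.

In a noncritical period the arc starts within $\eps/2$ of $D_j$, and no input can end it before the period is over. Fix a dense sequence of inputs, and let $u_s$ be its first member with
\[
\Phi_j(i\tau,s,u_s)>V_j(i\tau,s)-\tau^2 .
\]
Equivalent states have the same $x$-trajectories, hence the same scores and the same $u_s$. By Lemma~\ref{lem:V}(iv), the input $u_s$ loses less than $\tau^2$ of $V$ over the period. Apply Thm.~\ref{thm:memory} on this period to the law of $s(i\tau)$, conditioned on the execution being running, noncritical and in mode $j$. With high enough accuracy, the resulting $\kappa_j$ loses at most $2\tau^2$, except with conditional probability $\tau^2$.

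Summing over periods, the final value of $1-V_{[i]}$ has expectation at most $3T\tau+2n'\omega(C\tau)$. By Markov's inequality, the probability of being stopped at some $i\tau\le T$ is less than $\eps^2/\lambda(X_0)$ for small $\tau$. By Lemma~\ref{lem:V}(iv), an execution that is never stopped is within $\eps/2$ of its domain at the times $i\tau$, and of its target at time $T$. Each point of it is joined to one of these times by a piece of arc of duration at most $\tau$. So it $\frac34\eps$-succeeds.

Finally, contract $\kappa_j$ towards an interior point of $U$, mollify it in $t$, and apply the Weierstrass theorem. This gives blind laws converging to $\kappa_j$ in $L^1(\T;C(D_j^1))$. Fix an initial state and a sequence of draws for which $\kappa$ $\frac34\eps$-succeeds. By Gronwall's inequality and transversality, the executions under the blind laws converge arc by arc, and eventually $\eps$-succeed. So some blind law fails with probability less than $\eps^2/\lambda(X_0)$. Markov's inequality in the initial state gives (b).
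\end{proof}

\section{Numerical Implementation}\label{sec:impl}
We now pass to finite dimensional programs. The moments of $\mu_{\theta_j}$, and of $\lambda$ on $D_j$, are taken as data.

\begin{assum}\label{as:poly}
Each of $\T$, $U$, $D_j$, $\Theta_j$, $G_e$ and $X_{(T,j)}$ is described by finitely many non-strict polynomial inequalities, one of which defines a ball.
\end{assum}

For $A=\{h_i\ge0\ \forall i\}$, let $Q_d(A)$ be the set of sums $\sigma_0+\sum_i\sigma_ih_i$ in which every $\sigma_i$ is a sum of squares and every term has degree at most $d$. The semidefinite program $(D_d)$ is obtained from $(D)$ by restricting $v_j,w_j$ to polynomials of degree at most $d$, and replacing each constraint ``$p\ge0$ on $A$'' by $p\in Q_d(A)$.

\begin{thm}
Under Assumptions~\ref{as:guard}, \ref{as:act} and \ref{as:poly}, the optimal values of $(D_d)$ decrease to $\lim_{\eps\to0}\sup_\kappa\lambda(X_\eps(\kappa))$. If $w^d$ belongs to a feasible point within $1/d$ of optimal, then $\{w^d\ge1\}\supset X_0$ and $\lambda(\{w^d\ge1\}\setminus X_0)\to0$, where superlevel sets are taken within the domains.
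\end{thm}
\begin{proof}
By Putinar's theorem \cite{Put}, a polynomial that is strictly positive on a product $A$ of such sets lies in $Q_d(A)$ for large $d$. Lemma~\ref{lem:dual} then shows that the values decrease to $\lambda(X_0)$, and Thm.~\ref{thm:main} identifies this limit. The inclusion is part of Lemma~\ref{lem:dual}, and $\lambda(\{w^d\ge1\})\le\sum_j\int_{D_j} w_j^d\,d\lambda$.
\end{proof}

\begin{rem}
The hierarchy computes the best attainable set. It does not produce the law in Thm.~\ref{thm:main}(b). Our construction of that law uses very high gains, and we obtain no bound on its degree or on its sensitivity to noise.
\end{rem}

\section{Extensions}\label{sec:ext}
\subsection{Optimal control by static output feedback}
For the system \eqref{eq:sys} and continuous functions $\ell,\ell_T$, let $\mathcal C(s,u)=\int_0^T\ell(t,s(t),u(t))\,dt+\ell_T(s(T))$ be the cost of the input $u$ from $s$. Write $\mathcal C(s,\kappa)$ for the cost in closed loop.

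\begin{thm}\label{thm:cost}
Let $\nu$ be a probability measure such that all trajectories from its support remain in one compact subset of $\Omega$ on $\T$. Suppose either that distinct states are never equivalent, or that the system is analytic and $\ell,\ell_T$ depend on $s$ only through $h(s)$. Then
\[
\inf_{\kappa(t,y)}\int\mathcal C(s,\kappa)\,d\nu=\int\inf_u\mathcal C(s,u)\,d\nu .
\]
\end{thm}
\begin{proof}
The inequality $\ge$ is clear. For the converse, let $u_s$ be the first $\eps$-optimal member of an $L^1$-dense sequence of inputs. Equivalent states receive the same input. The cost is bounded, and uniformly continuous for the distance in Thm.~\ref{thm:memory}. Apply that theorem and let $\eps\to0$.
\end{proof}

\subsection{Guarantees for every parameter sequence}
If the controller has a memory of its own, then neither Assumption~\ref{as:act} nor an exceptional set is needed.

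\begin{thm}
Under Assumption~\ref{as:guard}, for every $\eps\in(0,\eps_0)$ there is a controller that uses only finitely many samples of the mode and of $x$, and that $\eps$-succeeds from every point of $X_0$ for every sequence of parameters.
\end{thm}
\begin{proof}
Use the periods of Section~\ref{ssec:attain}. The pairs $s,s'\in N_j\times\Theta_j$ with $\max_u|\Phi_j(i\tau,s,u)-\Phi_j(i\tau,s',u)|\ge\tau^2$ form a compact set that contains no equivalent pair. So finitely many functions in $\mathcal O$ separate all these pairs by a fixed margin. At the start of each period, estimate these functions to within a third of the margin by a very short experiment (Lemma~\ref{lem:probe}). Pick any $s'$ consistent with the estimates and apply its optimal input. After a reset, apply any input until the period ends.

A noncritical period then loses at most $3\tau^2$ of $V$, and the flow in a critical period at most $2\omega(C\tau)$. At a reset, $1-\bar V_k\le1-V_j$. Since $V_k$ is uniformly continuous and $\mu_{\theta_k}$ has full support, $\max_\theta(1-V_k)$ tends to zero uniformly with $1-\bar V_k$. There are at most $n_*$ resets, so $V\to1$ uniformly along all executions as $\tau\to0$. Conclude by Lemma~\ref{lem:V}(iv).
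\end{proof}

\section{Examples}\label{sec:ex}
Three single-mode examples show which features of the results are necessary.

\subsection{A scalar system with a gap}
Let $\dot x=\theta x+u$ with $\theta$ uniform on $\{0,1\}$, $U=[-1,1]$, $D=[\frac12,5]$, $X_T=\{4\}$ and $T=4$. Then $X_0\supset[\frac12,1]$. For $\theta=0$ a constant input works. For $\theta=1$, wait with $u=-x$ and then leave with $u=1$ at the right moment.

Yet $X_\eps(\kappa)$ is empty for every blind law and every $\eps<1/20$. Otherwise both trajectories $x^0,x^1$ from some initial state $\eps$-succeed. Wherever they meet, $x^1$ has the larger velocity, so $x^1\ge x^0$ throughout. Since $\dot x^1\le7$, we have $x^1\ge3$ on $[3.9,4]$, where therefore $\dot x^1-\dot x^0\ge1$. Thus $x^1(4)-x^0(4)\ge0.1>2\eps$, a contradiction. So ``rank two'' cannot be replaced by ``rank one'' in Assumption~\ref{as:act}.

\subsection{A continuous law cannot serve every parameter}
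Let $\dot x_1=\theta+u_1$, $\dot x_2=u_2$, with $\Theta=[-3,3]$, $U=[-1,1]^2$, $D=[-5,5]^2$, $X_T=D\cap\{x_1^2\ge1\}$ and $T=1$. Every state in $D$ with $|x_1|\le1$ lies in $X_0$: take $u_2=0$ and $u_1=\pm1$ with the sign of $x_1+\theta$. Under any feedback, $x_1(1)$ is continuous in $\theta$, at least $1$ for $\theta=3$, and at most $-1$ for $\theta=-3$. So it is near zero for an open set of parameters. The tolerance in probability cannot be dropped from Thm.~\ref{thm:main}(b).

\subsection{Position measurements do not suffice}
The system $\ddot y=u$, $|u|\le1$, with output $y$ is observable, and all states in a small disc can be steered to the origin. But $\ddot y=\kappa(t,y)$ preserves area in the $(y,\dot y)$-plane, so no such feedback brings most of the disc close to the origin. Theorem~\ref{thm:memory} therefore fails without a register.

\section{Conclusions}\label{sec:conc}
For the systems considered here, neither ignorance of the parameter nor lack of memory reduces the backwards reachable set in the limit of vanishing tolerance. The convex program that ignores both restrictions gives the exact answer. Three questions remain open: the degree or gain needed for a given tolerance, single-input systems without a register, and guards that depend on an unobserved parameter, such as the terrain in the rimless wheel of \cite{MSV}.

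\appendix
\section{Existence of memoryless feedback laws}
We prove Thm.~\ref{thm:memory}. First we gather nearly all the mass, in an arbitrarily short time, onto finitely many register values (Lemma~\ref{lem:lock}). These values are then moved along curves that do not collide, so that the register stores a label while each label receives its own input (Lemma~\ref{lem:carry}). Finally, the labels record an experiment that identifies the initial state.

Fix a compact $C\subset\Omega$ and a compact neighborhood $C'\subset\Omega$ of $C$. Multiply $f,g$ by a compactly supported cutoff equal to $1$ near $C'$, so that all solutions exist. In Lemmas~\ref{lem:track}--\ref{lem:carry}, time intervals are so short that the trajectories considered remain in $C'$. For a register, write $A(s)=[\,a(s)\ B(s)\,]$ and $A[u]=a+Bu$. By compactness there are finitely many registers and a constant $M\ge1$ with the following properties.
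\begin{itemize}
\item Along every trajectory in $C'$, the output and each $A(s)$ are $M$-Lipschitz in time, and $\|A(s)\|\le M$. Also $|(1,u)|\le M$ on $U$.
\item Call $(r,\hat A)$ a \emph{model} if $r$ is one of these registers, $\|\hat A\|\le M$, and the block $\hat B$ of $\hat A=[\,\hat a\ \hat B\,]$ has a right inverse $\hat B^+$ of norm at most $M$. For each $s\in C'$, some pair $(r,A(s))$ is a model.
\end{itemize}

\subsection{Realizable plans}
A \emph{path} on a time interval is an initial state together with a relaxed input, that is, a measurable family of probability measures on $U$. Relaxed inputs form a compact metrizable space, and trajectories depend continuously on paths \cite{Warga}. For a relaxed input, the dynamics use its mean, pointwise bounds refer to its support, and integrals are averaged over it. The \emph{graph} of a path is $\{(t,y(t))\}$.

A feedback and a finite measure $\nu$ of initial states generate a measure on paths. A \emph{plan realizable from $\nu$} is a weak limit of such measures. By tightness, the realizable plans form a compact set.

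\begin{lem}\label{lem:glue}
\emph{(a)} Let $P$ be realizable from $\nu$ on $[t_0,t_1]$, and let $Q$ be realizable on $[t_1,t_2]$ from the terminal law of $P$. Then some plan realizable from $\nu$ on $[t_0,t_2]$ restricts to $P$ and to $Q$.

\emph{(b)} Let $Z_1,\dots,Z_L$ be disjoint compact subsets of $[t_0,t_1]\times\R^q$, and let $P_i$ be realizable from $\nu_i\le\nu$. Write $P_i|Z_i$ for the restriction of $P_i$ to paths with graph in $Z_i$. Then some $P$ realizable from $\nu$ satisfies $P\ge\sum_iP_i|Z_i$.
\end{lem}
\begin{proof}
(a) Extending paths by a fixed feedback is a continuous map, so the extension of $P$ by that feedback is realizable. Let the feedback run through a sequence generating $Q$, and take a limit point.

(b) Let the feedbacks $\kappa_{i,l}$ generate $P_{i,l}\to P_i$. Take Lipschitz functions $\chi_i$ into $[0,1]$ with disjoint supports, equal to $1$ on open sets $O_i\supset Z_i$. Fix $u^0\in U$ and let $P^l$ be generated from $\nu$ by
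\[
\textstyle\sum_i\chi_i\kappa_{i,l}+(1-\sum_i\chi_i)u^0 .
\]
A path of $\kappa_{i,l}$ with graph in $O_i$ is also a path of this feedback. Choose continuous functions $\pi_i$ from paths to $[0,1]$ that equal $1$ when the graph lies in $Z_i$ and vanish unless it lies in $O_i$. Then $P^l\ge\sum_i\pi_iP_{i,l}$. Pass to a limit point.
\end{proof}

We call these operations \emph{concatenation} and \emph{patching}. If $\nu_i$ is the restriction of $\nu$ to a set and $P_i=P_i|Z_i$, then comparing masses shows that $P$ equals $P_i$ on the paths starting in that set. Statements about paths below hold almost everywhere.

\subsection{Tracking a reference}
Fix a model $(r,\hat A)$, and a pair $(\bar u,\delta)$ such that the closed $\delta$-ball about $\bar u$ lies in $U$. A \emph{reference} is a solution of $\dot\gamma=J\gamma+E\hat A[\bar u]$. A path is \emph{matched} if $\|A(s(t))-\hat A\|\le\delta/(4M^2)$ throughout. On an interval of length $\sigma$, put $b=\delta/M$. Let $\Lambda=b\sigma I_2$ for a first order register and $\Lambda=\operatorname{diag}(b\sigma^2,b\sigma)$ for a second order one. The scaled error is $z=\Lambda^{-1}(\rho-\gamma)$.

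\begin{lem}\label{lem:track}
From any initial measure there are two realizable plans with $|u-\bar u|\le\delta$, such that:
\begin{enumerate}
\item[(a)] in the \emph{holding plan}, matched paths that start with $z=0$ keep $z=0$;
\item[(b)] in the \emph{funnel plan}, matched paths that start with $|z|_\infty\le1/100$ keep $|z|_\infty\le2$ and end with $z=0$.
\end{enumerate}
\end{lem}
\begin{proof}
Rescale time to $[0,1]$ and use inputs $u=\bar u+b\hat B^+v$ with $|v|\le1$. Then $A[u]-\hat A[\bar u]=bv+(A-\hat A)[u]$. On matched paths this gives
\[
z'=Jz+E(v+d),\qquad |d|\le\tfrac14 .
\]
Given a smooth switching function $\xi(t,z)$, let $v$ be the projection of $-l\xi$ onto the unit ball, and take a limit plan as $l\to\infty$. Each path in its support is a limit of closed-loop paths. Hence $v=-\xi/|\xi|$ at almost every time at which $\xi\ne0$.

For (a) take $\xi=E^{\top}z$. Then $|\xi|'\le-3/4$ wherever $\xi\neq0$, so $\xi$, and with it $z$, stays zero. The same choice proves (b) for a first order register.

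For (b) with a second order register, take $\xi=(1-t)z_2+2z_1$. The bound $|z|_\infty\le2$ follows from $|v+d|\le5/4$. The variables $\vartheta=\xi/(1-t)$ and $\zeta=z_1/(1-t)^2$ satisfy
\[
\vartheta'=v+d+\frac{2\vartheta}{1-t}-2\zeta,\qquad \zeta'=\frac{\vartheta}{(1-t)^2},
\]
with $|\vartheta(0)|<1/32$ and $|\zeta(0)|\le1/100$. While $t\le1/16$ and $|\vartheta|\le1/32$, we have $|\zeta|<1/32$, and so $|\vartheta|'\le-1/2$ wherever $\vartheta\ne0$. Thus $\vartheta$ reaches zero by time $1/16$. It stays zero for $t<1$, because the same inequality holds whenever $\vartheta$ is small and nonzero. From then on $\zeta$ is constant and $z=(\zeta(1-t)^2,-2\zeta(1-t))\to0$.
\end{proof}

\subsection{Locking the register}
A \emph{cell} is a model $(r,\hat A)$ together with a compact set $Y\subset\R^q$ on which $r$ is constant. A state is \emph{in} the cell if $h(s)\in Y$. It is \emph{$\eta$-locked} by the cell if moreover $\|A(s)-\hat A\|\le\eta$. Families of cells are always finite, with disjoint sets $Y$.

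\begin{lem}\label{lem:lock}
Let $\nu$ be a probability measure on $C$ and let $\eta,\eps,\tau>0$. There are a time $t_1\le\tau$, a plan realizable from $\nu$ on $[0,t_1]$, and a family of cells that $\eta$-locks $s(t_1)$ with probability at least $1-\eps$.
\end{lem}
\begin{proof}
Choose affinely independent $u^0,\dots,u^m$ whose closed $\delta_0$-balls lie in $U$. We may assume $\eta\le\delta_0/(4M^2)$. Choose $\delta\le\eta$ so small that
\begin{equation}\label{eq:test}
|(A-\hat A)[u^i]|\le2M\delta\ \text{ for }i=0,\dots,m\quad\Longrightarrow\quad\|A-\hat A\|\le\eta/2 .
\end{equation}
Shrink $\tau$ so that $M\tau\le\delta/(8M^2)$. Fix $n_0$ models such that every $s\in C'$ satisfies $\|A(s)-\hat A\|\le\delta/(8M^2)$ for one of them. Let $\eps'>0$. The plan is a concatenation of steps. Each can be made as short as we wish, so that their total duration is at most $\tau$.

\emph{A holding step.} Suppose that at time $t$ we have cells $(r_i,\hat A_i,Y_i)$ and pairs $(\bar u_i,\delta_i)$. Let $\gamma_i$ be the reference starting at $r_i(Y_i)$. For small $\sigma$, the sets $[t,t+\sigma]\times Y_i^{M\sigma}$ are disjoint, and each contains the graphs of all paths starting in $Y_i$. Patch the holding plans on these sets, and replace $Y_i$ by
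\[
Y_i'=\{y\in Y_i^{M\sigma}\mid r_i(y)=\gamma_i(t+\sigma)\}.
\]
The step has three properties.
\begin{enumerate}
\item[(H1)] Matched paths that start in $Y_i$ end in $Y_i'$.
\item[(H2)] For small $\sigma$, outside an event of probability $\eps'$, every path that ends in some $Y_i'$ started in $Y_i$. Indeed, it started in $Y_i^{2M\sigma}$, and $Y_i^{2M\sigma}\setminus Y_i$ decreases to the empty set.
\item[(H3)] A path that starts in $Y_i$ and ends in $Y_i'$ has $\int_t^{t+\sigma}(A(s)[u]-\hat A_i[\bar u_i])=0$ and $|u-\bar u_i|\le\delta_i$. Hence $|(A(s(t'))-\hat A_i)[\bar u_i]|\le M\delta_i+M^2\tau$ at every time $t'$ of the construction.
\end{enumerate}

\emph{A round.} Call a path \emph{good} at time $t$ if it is $(\eta/2+Mt)$-locked, and \emph{bad} if it is in a cell but not good. Let $p$ and $p_{\rm bad}$ be the probabilities of these events at the start of the round. The first round starts with no cells. Throughout a round, the old cells undergo holding steps with the pair $(u^0,\delta_0)$. Their good paths are matched, so they remain good.

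Choose a compact $K\subset\R^q$, disjoint from the cells, that contains the output with probability at least $(1-p-p_{\rm bad})/2$. For one of the $n_0$ models $(r,\hat A)$, the event
\[
F=\{y\in K,\ \|A(s)-\hat A\|\le\delta/(8M^2)\}
\]
has probability at least $(1-p-p_{\rm bad})/(2n_0)$. Paths in $F$ remain matched to this model, for the radius $\delta$, until the end of the construction.

Use the pair $(u^0,\delta)$ and a small duration $\sigma$, and consider translates of the lattice $8\Lambda\mathbb Z^2$. Boxes $\Lambda[-\frac1{100},\frac1{100}]^2$ centered at the lattice points cover a fraction $400^{-2}$ of the plane. By averaging, the boxes of some translate contain $\rho$ on at least this fraction of $F$. Start a reference $\gamma_l$ at each of the finitely many lattice points whose box meets $r(K)$, and put
\[
Z_l=\{(t',y)\mid t\le t'\le t+\sigma,\ y\in K^{M\sigma},\ |\Lambda^{-1}(r(y)-\gamma_l(t'))|_\infty\le2\}.
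\]
In scaled variables, two references differ by $8(k_1,k_2)$ or $8(k_1+k_2\tilde t,k_2)$, where $\tilde t\in[0,1]$ and $(k_1,k_2)$ is a nonzero integer vector. This has sup norm at least $8$, so the $Z_l$ are disjoint. For small $\sigma$ they also miss the sets used to hold the old cells. Patch the funnel plans on the $Z_l$ with that holding step. Create new cells $\{y\in K^{M\sigma}\mid r(y)=\gamma_l(t+\sigma)\}$ with the model $(r,\hat A)$. Every path in $F$ that started in a box now lies in a new cell.

Paths with quite different $A(s)$ may have entered the new cells too. To expel them, perform $m+1$ holding steps in which the new cells use $(u^0,\delta),\dots,(u^m,\delta)$ in turn. This ends the round.

By (H1), the captured paths of $F$ survive these steps, and they are good. By (H2), outside an event of probability $(m+2)\eps'$, two things hold. A path ending in an old cell was in it when the round began, so it is bad only if it was bad then. A path ending in a new cell was in it at both ends of each of the last $m+1$ steps, so it is good by (H3) and \eqref{eq:test}. With $c=1/(2\cdot400^2n_0)$, the new probabilities therefore satisfy
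\[
p'\ge p+c(1-p-p_{\rm bad}),\qquad p_{\rm bad}'\le p_{\rm bad}+(m+2)\eps' .
\]
After $k$ rounds, $1-p\le(1-c)^k+k(m+2)\eps'$. Choose $k$, and then $\eps'$, to make this at most $\eps$. Good paths are $\eta$-locked because $M\tau\le\eta/2$.
\end{proof}

\subsection{Carrying a label}
A \emph{label} is a Borel function on $\R^q$ with finitely many values. It is essential that $\Delta_0$ below depends on neither the label nor $\eps$.

\begin{lem}\label{lem:carry}
For each $\delta>0$ there is $\Delta_0>0$ with the following property. Let $0<\Delta\le\Delta_0$ and $\eps>0$, let $\nu$ be a probability measure, and let $\ell$ be a label. To each value $k$ of $\ell$ assign a point $\bar u_k$ whose closed $2\delta$-ball lies in $U$. Then there are a plan realizable from $\nu$ on $[0,\Delta]$ and a label $\ell'$ such that, outside an event of probability $\eps$, every path starting in $C$ satisfies
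\[
\ell'(y(\Delta))=\ell(y(0)),\qquad\int_0^\Delta|u-\bar u_{\ell(y(0))}|\,dt\le3\delta\Delta .
\]
\end{lem}
\begin{proof}
Let $\eta=\delta/(8M^2)$. Take $\Delta_0\le\eta/M$ so small that trajectories from $C$ remain in $C'$. Nothing is asked of the mass outside $C$, so we may assume $\nu(C)=1$. Choose compact sets $K_k\subset\{\ell=k\}$ that together contain $y(0)$ with probability at least $1-\eps/3$. Choose $\tau<\Delta$ so that the sets $K_k^{M\tau}$ are disjoint and $\tau\operatorname{diam}U\le\delta\Delta$.

Apply Lemma~\ref{lem:lock} with $\eta,\eps/3,\tau$, and intersect each resulting cell with each $K_k^{M\tau}$. This gives cells $(r_i,\hat A_i,Y_i)$, $i=1,\dots,L$, each with a label value $k_i$. With probability at least $1-2\eps/3$, the state $s(t_1)$ is $\eta$-locked by a cell bearing its original label. Let $\nu_i$ be the law of $s(t_1)$ restricted to the states $\eta$-locked by cell $i$. All paths from $\nu_i$ are matched on $[t_1,\Delta]$.

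We choose points $\tilde u_i$ within $\delta$ of $\bar u_{k_i}$, one after another. Let $\gamma_i$ be the reference for $\tilde u_i$ starting at $r_i(Y_i)$, and let $P_i$ be the holding plan from $\nu_i$ for the pair $(\tilde u_i,\delta)$. Its graphs lie in the compact set
\[
\Sigma_i=\{(t,y)\mid t_1\le t\le\Delta,\ y\in Y_i^{M(t-t_1)},\ r_i(y)=\gamma_i(t)\}.
\]
We claim that $\tilde u_i$ can be chosen so that almost every path of $P_1,\dots,P_{i-1}$ avoids $\Sigma_i$.

Fix one such path. It avoids $\Sigma_i$ at time $t_1$ because the cells are disjoint. Shift time so that $t_1=0$, and write $\rho=r_i(y)$, $\gamma^0=\gamma_i(0)$ and $\alpha=\hat A_i[\tilde u_i]$. Suppose $\rho(t)=\gamma_i(t)$ for some $t>0$. For a first order register, $\alpha$ then lies on the locally Lipschitz curve $t\mapsto(\rho(t)-\gamma^0)/t$, which is a null set in $\R^2$. For a second order register, consider the $C^1$ function
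\[
\phi(t)=2\big(\rho_1(t)-\gamma^0_1-\gamma^0_2t\big)/t^2 .
\]
At a meeting time, $\phi(t)=\alpha$ and $\phi'(t)=2(\rho_2(t)-\gamma_2^0-\alpha t)/t^2=0$. So $\alpha$ is a critical value of $\phi$, and these form a null set in $\R$ by Sard's theorem. The map $\tilde u_i\mapsto\alpha$ is affine and onto. In both cases, then, the path meets $\Sigma_i$ only for a null set of $\tilde u_i$. Fubini's theorem proves the claim.

By inner regularity, choose compact sets of paths of $P_1,\dots,P_L$ that omit total mass at most $\eps/3$, such that paths in the $i$th set start $\eta$-locked by cell $i$, have $|u-\tilde u_i|\le\delta$, lie in $\Sigma_i$, and avoid all later $\Sigma_{i'}$. The unions $Z_i$ of their graphs are compact and disjoint. Patch the $P_i$ on the $Z_i$, concatenate with the locking plan, and let $\ell'=k_i$ on the slice of $Z_i$ at time $\Delta$. The retained paths have $|u-\bar u_{k_i}|\le2\delta$ after $t_1$, and $[0,t_1]$ contributes at most $\delta\Delta$ to the integral.
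\end{proof}

\subsection{Identifying the initial state}
\begin{lem}\label{lem:probe}
Let $K\subset\R^n$ be compact, $\varphi_1,\dots,\varphi_L\in\mathcal O$ and $\eta,\tau>0$. For the system \eqref{eq:sys} there are a piecewise constant input with values in $\operatorname{int}U$ and duration at most $\tau$, and finitely many sampling times, such that each $\varphi_i(s(0))$ is within $\eta$ of a fixed linear function of the output samples, for all $s(0)\in K$.
\end{lem}
\begin{proof}
Call $\varphi$ estimable if the statement holds for it alone, for all $K,\eta,\tau$. The components of $h$ are estimable. If $\varphi$ is, then so is its Lie derivative along $f+gu$: estimate $\varphi$, apply $u$ for a time $\sigma$, estimate $\varphi$ again, and form the difference quotient. Here $\sigma$ is chosen small first. The two estimates are then chosen for a compact neighborhood of $K$, with errors and durations small relative to $\sigma$. So all of $\mathcal O$ is estimable. For several functions, run sufficiently short experiments in succession.
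\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:memory}]
Fix an $L^1$-dense sequence of piecewise constant inputs with values in $\operatorname{int}U$, and replace $u_s$ by the first member within $1/k$ of it. This respects equivalence. For each $s$ the trajectories converge as $k\to\infty$, and eventually lie in $\Omega$. At an arbitrarily small cost in accuracy and probability, we may therefore assume that $\nu$ is carried by finitely many compact sets $K_1,\dots,K_L$, that $u_s$ equals one such input $u_l$ on $K_l$, and that states in different $K_l$ are inequivalent. Let $C\subset\Omega$ be a compact neighborhood of all the desired trajectories.

By compactness, finitely many functions in $\mathcal O$ map the $K_l$ to disjoint compact sets. Lemma~\ref{lem:probe} gives an arbitrarily short experiment whose sample vectors from different $K_l$ also form disjoint compact sets. Let $\tilde u_l$ be $u_l$ with its initial part replaced by this experiment. If the experiment is short enough, Gronwall's inequality shows that the replacement costs less than $\eps/2$ and keeps the trajectories in $\operatorname{int}C$.

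Consider the controller that runs the experiment, records the samples rounded to a fine finite grid, selects the $l$ whose set of sample vectors is nearest, and then applies $u_l$. It has finitely many memory states. By Gronwall's inequality there is $\delta>0$ such that any input within $3\delta T$ of $\tilde u_l$ in $L^1[0,t]$, applied from $K_l$, has the following effect up to time $t$. The state remains in $C$, the additional error is less than $\eps/2$, and the selection, if already made, is correct. Take $\delta$ also so small that the closed $2\delta$-balls about all the input values used lie in $U$.

Partition $\T$ into $k$ intervals of length at most $\Delta_0(\delta)$, with all switching and sampling times among the endpoints. Apply Lemma~\ref{lem:carry} on each in turn, with exceptional probability $\eps/(2k)$, and concatenate. The label is the memory state of the controller. It is a function of the current output, because the old record is read by the previous $\ell'$ and any new entry is the rounded output. By induction, outside the exceptional events, the label equals the true record, the state remains in $C$, and the input is within $3\delta t$ of $\tilde u_l$ in $L^1[0,t]$ at each endpoint $t$.

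We obtain a realizable plan in which the inequality of the theorem holds with probability at least $1-\eps/2$. That inequality defines an open set among the paths starting in $\bigcup_lK_l$. By the portmanteau theorem, some feedback generating the plan satisfies it with probability greater than $1-\eps$. We may assume that $\eps$ is smaller than the distance from the desired trajectories to the complement of $C$, so the cutoff does not affect these paths.
\end{proof}

\end{document}
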